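# A Product Law for Aggregating Privacy Segments Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose among $K$ privacy levels, a server can aggregate each level on its own, or let all levels share one blanket of noise messages in the shuffle model. For a sum, separation costs a factor of $O(\sqrt K)$. We show that for nonlinear statistics the costs of the levels can multiply. Suppose each user holds at most one of $d$ items, each level has at least $2d$ users, the budgets are $\epsilon_1\le\dots\le\epsilon_K\le1$, and $\delta\le(\epsilon_1/3)^{2K}$. For fixed $K\ge2$, the optimal worst-case root mean squared error of separate aggregation for counting distinct items is
$$\Theta\Big(\min\Big\{d,\ \frac{\sqrt d+1/\epsilon_1}{\epsilon_2\epsilon_3\cdots\epsilon_K}\Big\}\Big).$$
The lower bound is for information-theoretic privacy. It holds even if every level has a trusted curator and the curators interact publicly for any number of rounds. It extends the two-party bound of McGregor et al. to $K$ parties, with tight dependence on every budget. We also determine the optimal rate for every statistic that sums a fixed function of an item's capped per-level counts, given enough users to reach the caps. In contrast, for $\delta>0$ one shared blanket counts distinct items with error $O(\sqrt d/\epsilon_1)$ for every $K$.

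## 1 Introduction

Services that collect user data increasingly rely on differential privacy (DP) [2]. The shuffle model [3, 4] provides it without a trusted curator, by mixing the users' messages before the server sees them.

Users differ in how much protection they want. Wang et al. [1] therefore let each user pick one of $K$ privacy levels, which divides the population into *segments*. In their framework, messages are not linked to levels, and all segments share one blanket of input-independent messages. Their strongest baseline runs a separate protocol for each segment and combines the outputs. In their frequency estimation experiments, sharing roughly halves the error.

How much does separation cost when the separate protocols are chosen optimally? For a sum it costs little, since the $K$ noise variances just add. Other statistics ask how the segments overlap: the number of distinct items, the number of items present in every segment, or the number held by exactly one user. For these, the natural estimator multiplies noisy indicators from different segments, and its error is a product. Proving that the product is necessary meets two obstacles.

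- *A segment is more powerful than its noisy bits.* It can release the sum of $d$ bits with error $O(1/\epsilon)$, far below the error of randomized response. So the items cannot be analyzed one at a time.
- *Interaction can conceal correlations.* A segment may publish a noisy vector multiplied by a secret sign, let the others compute with it, and reveal the sign at the end. One late bit then moves the server's estimate a long way.

In this work we overcome both. In the analysis, each segment makes extra announcements that expose such concealed correlations as soon as they arise. The central step shows that these announcements reveal very little about any single user, although they are chosen with no regard for privacy.

The contributions are as follows. They concern worst-case accuracy, at most one item per user, budgets at most 1, $\delta\le(\epsilon_1/3)^{2K}$, and segments whose size is at least a suitable multiple of $d$.

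- We determine the optimal error of separate aggregation, under arbitrary interaction, for every item-wise statistic of capped counts (Theorem 1). The constants depend on $K$ and the per-item function. Two rounds with pure DP attain the optimum.
- We give tight rates for distinct counting under four designs (Theorem 2). With separate blankets, every segment contributes a factor $1/\epsilon_k$. Trusted curators remove the factor of the most liberal segment. Interacting curators remove that of the most conservative segment instead. A shared blanket leaves a single factor.
- We make the dependence on $K$ explicit. For the parity statistic, our bounds match within $O(K^2)$ (Corollary 1).

For example, take $K\ge3$ and all budgets of order $d^{-1/(2K-2)}$. Every shuffle protocol whose messages can be traced to their senders' levels then has distinct-count error $\Omega_K(d)$. A shared blanket achieves $O(d^{1/2+1/(2K-2)})$. Unlinking messages from levels, which [1] introduced to protect the users' choices, can thus be necessary for any useful accuracy.

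Section 2 discusses earlier work and Section 3 gives preliminaries. Section 4 presents the framework and the main theorems. Section 5 proves the interactive lower bound. Section 6 treats the other designs, and Section 7 concludes.

## 2 Related Works

### 2.1 Shuffle Model of Differential Privacy

Balcer et al. [5] count distinct items in the shuffle model with error $O(\sqrt d/\epsilon)$ by reducing OR to a noisy parity. Chen et al. [6] reduce the communication and prove local and single-message lower bounds. Our shared-blanket protocol is an adaptation of their parity idea. Bitansky et al. [7] show that shuffling can compute any function securely when robustness and communication are unconstrained. This is one reason to grant each segment a trusted curator in a lower bound.

### 2.2 Segmented Privacy Preservation

Personalized budgets were studied by Jorgensen et al. [8]. Later work covers testing between groups with different budgets [9] and correlation between budgets and data [10]. Hehir et al. [11] construct separately privatized distinct-count sketches whose noise grows as they are merged. Our lower bounds apply to every sketch and merging rule.

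### 2.3 Multi-party Differential Privacy

McGregor et al. [12] proved that two parties need error $\tilde\Omega(\sqrt d)$ for an inner product at constant $\epsilon$. Haitner et al. [13] sharpened this bound and related it to key agreement. For two parties with pure DP, the factor $1/\epsilon_2$ can be obtained by combining the information bound in [12] with the inequality of Hadar et al. [14]. Splitting $K$ parties into two teams retains only about half of the factors by that route. Kairouz et al. [15] proved that randomized response is optimal when each party holds a *single bit*. We know of no earlier tight bound for $K\ge3$ parties holding $d$ bits each.

Our proof borrows the martingale viewpoint and the idea of cleaning large covariance directions from Girish et al. [16], who bound Fourier growth in terms of communication. The cleaning steps are linear tilts, as in stochastic localization [17]. The new ingredient is Lemma 6, which controls the effect of cleaning on *each coordinate* and so allows the budgets to multiply. Lemma 3 is a known link between coin problems and restrictions (see [18]). Lemma 4 uses the opposite-order conditioning familiar from [14].

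## 3 Preliminaries

| Notation | Description |
|---|---|
| $K\ge2$ | number of segments |
| $n_k,\ \epsilon_k$ | size and budget of segment $k$ |
| $\theta_k$ | $\tanh(\epsilon_k/2)$ |
| $d$ | number of items |
| $h_{kj}$ | number of users in segment $k$ holding item $j$ |
| $\lVert X\rVert_p$ | $(\mathbb E\lvert X\rvert^p)^{1/p}$ |
| $\lvert v\rvert$ | Euclidean length of a vector $v$ |

### 3.1 Differential Privacy and Its Segmented Version

Each user holds an element of $[d]\cup\{\bot\}$, where $\bot$ means no item. Two datasets are *$k$-neighbors* if they differ in one user of segment $k$, who holds $\bot$ in one of them. Random variables $Y,Y'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for all events $E$, and likewise with $Y,Y'$ exchanged.

**Definition 1 (Segmented DP).** A protocol is *private* if, for every $k$, the server's views on $k$-neighbors are $(\epsilon_k,\delta)$-indistinguishable.

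Protecting arbitrary replacements, as in [1], is a stronger requirement, so our lower bounds apply to it unchanged. Our protocols meet it after the privacy parameters are divided by constants.

Throughout we assume
$$0<\epsilon_1\le\dots\le\epsilon_K\le1,\qquad 0\le\delta\le(\epsilon_1/3)^{2K}.\tag{A}$$
Then $\epsilon_k/3\le\theta_k\le\epsilon_k/2$, and so $\delta\le\theta_k^{2K}$. Put $\bar\theta_k=2^{1/(2K)}\theta_k$.

### 3.2 The Shuffle Model of Differential Privacy

**Definition 2 (Blanket protocol).** User $i$ sends a random multiset $R_i(x_i)$ of messages. The users also contribute an input-independent multiset $B$, the *blanket*. Given a public coin, $B$ and the randomizers are mutually independent. The server sees the coin and $B\uplus\biguplus_iR_i(x_i)$. We require that the coin together with $B\uplus R_i(x_i)$ already meets user $i$'s privacy guarantee.

This is the condition through which [1] certifies privacy. We place no limit on the number of messages or on the distribution of $B$.

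### 3.3 Two Inequalities

**Lemma 1 (Posterior of one bit).** Let $A$ be a uniform sign. Suppose the laws of $Y$ given $A=1$ and $A=-1$ are $(\epsilon_k,\delta)$-indistinguishable. Then $\phi=\mathbb E[A\mid Y]$ satisfies $\mathbb E|\phi|^p\le\theta_k^p+\delta$ for $p\ge1$. In particular, $\|\phi\|_{2K}\le\bar\theta_k$.

*Proof.* Call the two laws $P_\pm$ and write $\theta=\theta_k$. Then $\phi=(P_+-P_-)/(P_++P_-)$. Since $(1+\theta)/(1-\theta)=e^{\epsilon_k}$,
$$\mathbb E(|\phi|-\theta)_+=\frac{1-\theta}2\sum_y\big[(P_+-e^{\epsilon_k}P_-)_++(P_--e^{\epsilon_k}P_+)_+\big](y)\le(1-\theta)\delta.$$
By convexity, $t^p\le\theta^p+(t-\theta)_+/(1-\theta)$ on $[0,1]$. ∎

**Lemma 2 (Burkholder [19]).** Let $M$ be a real martingale with $M_0=0$, and let $s(M)=(\sum_t(M_t-M_{t-1})^2)^{1/2}$. For $p\ge2$,
$$(p-1)^{-1}\|s(M)\|_p\le\sup_t\|M_t\|_p\le(p-1)\|s(M)\|_p.$$

## 4 A Framework for Separate Aggregation

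### 4.1 Trust Model

**Definition 3 (Separated protocol).** Each segment has a curator who sees that segment's raw data. The curators and the server exchange a bounded, but arbitrarily large, number of public messages. The history determines the next speaker. The law of the next message depends only on the history and the speaker's data. The server has no data, and its last message is the output. Privacy is required of the whole transcript $\pi$.

This covers public coins and independent private random tapes. We take message sets to be countable.

Consider any shuffle protocol, with any number of rounds, in which users randomize independently and every message can be attributed to its sender's segment. It is a separated protocol, because curator $k$ can simulate segment $k$ and publish its shuffled messages.

Two subclasses are of interest. In a *one-release* protocol, each curator sends one message that depends only on its data and a public coin. With *separate blankets*, that message is the view of a blanket protocol run within the segment. The SepMM baselines of [1] follow this last design.

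### 4.2 Design Goals and Main Results

Fix a cap $L\ge1$ and a function $f:\{0,\dots,L\}^K\to\mathbb R$. The goal is to estimate the *item-wise statistic*
$$Q_f=\sum_{j=1}^d f\big(\min(h_{1j},L),\dots,\min(h_{Kj},L)\big).$$
The *error* of an output $\hat Q$ is the maximum of $\|\hat Q-Q_f\|_2$ over datasets. Distinct counting is the case $L=1$, $f=\mathrm{OR}$.

Let $\Delta_k$ be the forward difference in coordinate $k$, and let $\Delta_S=\prod_{k\in S}\Delta_k$. A nonempty set $S\subseteq[K]$ is *active* if $\Delta_Sf$ is not identically zero. Define
$$\mathsf e(\{k\})=\min\Big\{d,\frac1{\epsilon_k}\Big\},\qquad 
\mathsf e(S)=\min\Big\{d,\ \frac{\sqrt d+1/\epsilon_{\min S}}{\prod_{k\in S\setminus\{\min S\}}\epsilon_k}\Big\}\quad(|S|\ge2).$$

**Theorem 1 (Product law).** Assume (A), let $f$ be nonconstant, and let $n_k\ge Ld$ for all $k$. The optimal error of private separated protocols for $Q_f$ is
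$$\Theta_f\Big(\max_{S\text{ active}}\mathsf e(S)\Big).$$
The constants depend only on $f$, including $K$ and $L$. A two-round protocol with $\delta=0$ attains the bound.

**Theorem 2 (Distinct counting).** Assume (A), $\delta>0$, and $n_k\ge2d$ for all $k$. Up to factors depending only on $K$, the optimal error is the minimum of $d$ and the entry below. In the first row the factors are absolute constants.

| Design | Error |
|---|---|
| One shared blanket | $\sqrt d/\epsilon_1$ |
| Separate curators, any interaction | $(\sqrt d+1/\epsilon_1)/(\epsilon_2\cdots\epsilon_K)$ |
| Separate curators, one release | $\sqrt d/(\epsilon_1\cdots\epsilon_{K-1})$ |
| Separate blankets | $\sqrt d/(\epsilon_1\cdots\epsilon_K)$ |

### 4.3 Overall Procedures

We first prove the upper bound of Theorem 1. Let $b_{kjt}=\mathbf 1[h_{kj}\ge t]$ for $t\in[L]$. Neighboring datasets differ in at most one of these bits. Telescoping $f$ in each coordinate gives
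$$Q_f=d\,f(0)+\sum_{S\text{ active}}\ \sum_{t\in[L]^S}w_{S,t}\sum_j\prod_{k\in S}b_{kjt_k}.\tag{1}$$
Here $w_{S,t}=\Delta_Sf(c)$, where $c_k=t_k-1$ on $S$ and $c_k=0$ elsewhere. There are fewer than $(L+1)^K$ pairs $(S,t)$.

**Step 1: Noisy bits.** Curator $k$ applies randomized response with budget $\epsilon_k/2$ to each of its bits. This yields independent unbiased estimates with $|\tilde b_{kjt}|\le3/\epsilon_k$.

**Step 2: Noisy sums.** For each $(S,t)$, the curator $k=\min S$ computes
$$Y=\sum_jb_{kjt_k}\prod_{l\in S\setminus\{k\}}\tilde b_{ljt_l}.$$
Its sensitivity is at most $D=\prod_{l\in S\setminus\{k\}}(3/\epsilon_l)$. The curator releases $\lfloor Y/D\rfloor$ plus discrete Laplace noise with budget $\epsilon_k/(2(L+1)^K)$.

**Step 3: Estimation.** The server multiplies each release by its $D$, clips the result to $[0,d]$, and substitutes it for the corresponding sum over $j$ in (1).

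Composition gives privacy with $\delta=0$. The variable $Y$ is unbiased with variance at most $dD^2$, and it is exact when $|S|=1$. Rounding and noise add error $O_f(D/\epsilon_k)$. Each term therefore has error $O_f(\mathsf e(S))$.

### 4.4 Simplification of the Lower Bound

Fix an active set $S$ of size $r$ and a point $c$ with $\Delta_Sf(c)\ne0$. Renumber its segments as $1,\dots,r$ in increasing order of budget.

We encode a sign matrix $a\in\{\pm1\}^{r\times d}$ as a dataset. Every segment $k$ has $c_k$ fixed holders of each item. For $k\le r$, one further user holds $j$ if $a_{kj}=1$ and $\bot$ otherwise. All remaining users hold $\bot$. The statistic becomes
$$Q=\sum_jg(a_{1j},\dots,a_{rj}),$$
where $g$ has top Fourier coefficient $\tau=\hat g([r])=2^{-r}\Delta_Sf(c)\ne0$.

Write $\chi_j=\prod_ka_{kj}$. A *restriction* fixes the columns outside a set $J\subseteq[d]$ and draws the other entries uniformly. Below, $\alpha$ denotes the error of $\hat Q$.

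**Lemma 3 (Interpolation).** If $|\mathbb E[\hat Q\sum_{j\in J}\chi_j]|\le H$ under every restriction, then $d|\tau|\le4\alpha+\frac32H$.

*Proof.* Draw the columns independently with density $1+\rho\chi_j$ relative to the uniform law, and let $F(\rho)=\mathbb E\hat Q$. Since $\mathbb EQ=d(\hat g(\emptyset)+\rho\tau)$,
$$|F(1/2)-F(0)|\ge d|\tau|/2-2\alpha.$$
The same input law arises as a random restriction. Put each $j$ in $J$ with probability $1-\rho$, and otherwise fix column $j$ uniformly subject to $\chi_j=1$. Differentiating one column at a time gives
$$F'(\rho)=\sum_j\mathbb E[\hat Q\chi_j\mid j\in J]=\frac1{1-\rho}\,\mathbb E\Big[\hat Q\sum_{j\in J}\chi_j\Big].$$
Hence $|F(1/2)-F(0)|\le H\ln2$, and $2\ln2<3/2$. ∎

The next lemma lets us absorb the random fluctuation of $Q$ into $\alpha$.

**Lemma 4 (Two-party floor).** If $r\ge2$, every private separated protocol satisfies $\alpha^2\ge\frac d2\sum_{T\supseteq\{1,2\}}\hat g(T)^2$.

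*Proof.* Let $a$ be uniform and condition on rows $3,\dots,r$. Let $\gamma_j$ be the coefficient of $a_{1j}a_{2j}$ in $Q$, and let $G=\operatorname{diag}(\gamma_j)$.

The probability of a transcript factors by speaker. So, given $\pi$, the rows $a_1,a_2$ are independent, say with means $m_1,m_2$ and covariances $\Sigma_1,\Sigma_2$. The variable $\sum_j\gamma_j(a_{1j}-m_{1j})(a_{2j}-m_{2j})$ is orthogonal to all functions of a single row, and $Q-\hat Q$ differs from it by a sum of such functions. Thus
$$\mathbb E[(Q-\hat Q)^2\mid\pi]\ge\operatorname{tr}(G\Sigma_1G\Sigma_2).$$

Apply Gram–Schmidt to the centered entries of $a_1$ in increasing order and to those of $a_2$ in decreasing order. This gives $\Sigma_1=AA^\top$ and $\Sigma_2=BB^\top$, with $A$ lower triangular and $B$ upper triangular. The trace equals $\|B^\top GA\|_F^2\ge\sum_j\gamma_j^2A_{jj}^2B_{jj}^2$.

Let $\phi_{kj}$ be the mean of $a_{kj}$ given $\pi$ and all other entries. The number $A_{jj}^2$ is the mean squared error of a prediction of $a_{1j}$ from other entries. Hence $A_{jj}^2\ge1-\mathbb E[\phi_{1j}^2\mid\pi]$, and similarly for $B_{jj}^2$. By Lemma 1 and (A),
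$$\mathbb E[A_{jj}^2B_{jj}^2]\ge1-2\big(\tanh^2\tfrac12+\tfrac1{81}\big)\ge\tfrac12.$$
Finally, average over rows $3,\dots,r$, using $\mathbb E\gamma_j^2=\sum_{T\supseteq\{1,2\}}\hat g(T)^2$. ∎

## 5 A Lower Bound under Arbitrary Interaction

**Theorem 3 (Correlation bound).** Assume (A) and $2\le r\le K$. Let curators $1,\dots,r$ hold independent uniform rows $a_k\in\{\pm1\}^d$, and let all other participants have fixed data. Suppose flipping one entry of $a_k$ leaves the transcript $(\epsilon_k,\delta)$-indistinguishable. Then
$$\Big\|\mathbb E\Big[\sum_j\chi_j\Bigm|\pi\Big]\Big\|_2\le\omega:=\min\big\{16K^2\sqrt d,\ 2d\theta_1\big\}\cdot\theta_2\cdots\theta_r.$$

### 5.1 Cleaning the Posterior

Given any history, the rows remain independent. Let $m_k$ and $\Sigma_k$ be the current posterior mean and covariance of $a_k$. They change only when curator $k$ speaks, and initially $m_k=0$ and $\Sigma_k=I$. Set
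$$\Lambda=16K^3,\qquad\kappa=\frac1{4\sqrt d}.$$

For the analysis, we extend the protocol. After each of its messages, curator $k\le r$ repeats the following step while the top eigenvalue $\lambda$ of $\Sigma_k$ exceeds $\Lambda$.

**Cleaning step.** Choose a unit top eigenvector $u$ by a fixed rule. Publish a sign $\xi$ with probability
$$\tfrac12\big(1+\xi\kappa\langle u,a_k-m_k\rangle\big)\in[\tfrac14,\tfrac34].\tag{2}$$

Posteriors now refer to the extended history. The original messages ignore the cleaning signs.

By Bayes' rule, a cleaning step moves the mean by
$$\Delta m_k=\xi\kappa\Sigma_ku=\xi\kappa\lambda u.\tag{3}$$
The martingale $m_k$ satisfies $|m_k|^2\le d$. So curator $k$ makes at most $d/(\kappa\Lambda)^2$ cleaning steps in expectation. The extended protocol therefore ends almost surely, and $(a,\pi)$ keeps its original law. Whenever curator $k$ speaks, every other curator $l\le r$ has $\Sigma_l\preceq\Lambda I$.

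Define the vectors $v_k$ and the scalar $W$ by
$$v_{kj}=\prod_{l\ne k}m_{lj},\qquad W=\sum_j\prod_km_{kj}=\langle m_k,v_k\rangle.$$
Thus $W$ is the posterior mean of $\sum_j\chi_j$.

**Lemma 5 (Potential bound).** At the end of the extended protocol, $\mathbb EW^2\le\Lambda\sum_k\mathbb E|v_k|^2$.

*Proof.* Let
$$\Phi=W^2+\sum_lv_l^\top(\Sigma_l-\Lambda I)v_l.$$
Initially $\Phi=0$, because $r\ge2$. Consider any message of a curator $k\le r$.

The vector $v_k$ does not change. The quantity $W^2+v_k^\top\Sigma_kv_k$ is the posterior mean of $\langle a_k,v_k\rangle^2$, so its expected change is zero.

For $l\ne k$, the matrix $\Sigma_l-\Lambda I$ does not change and is negative semidefinite. The vector $v_l$ is linear in $m_k$, so its expected change is zero. By concavity, $v_l^\top(\Sigma_l-\Lambda I)v_l$ does not increase in expectation.

Messages of other participants change nothing. Hence $\Phi$ is a bounded supermartingale, and $\mathbb E\Phi\le0$ at the end. Now drop the nonnegative terms $v_l^\top\Sigma_lv_l$. ∎

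### 5.2 Privacy Guarantees after Cleaning

Lemma 5 is useful only if the coordinates $m_{kj}$ stay small. The reason they do is a mismatch of scales. A cleaning step changes the likelihood ratio of $a_{kj}$ by about $\kappa|u_j|$, but it moves $m_{kj}$ at least $\Lambda$ times as far. Since likelihood ratios in turn bound $m_{kj}$, little cleaning can fall on any one coordinate.

**Lemma 6 (Cleaning reveals little about each bit).** At the end of the extended protocol, $\|m_{kj}\|_{2K}\le\frac K{K-1}\bar\theta_k$ for all $k\le r$ and all $j$.

*Proof.* Fix $k,j$ and let $p=2K$. For the $s$-th cleaning step of curator $k$, let $c_s=\kappa u_j$. Put $\Gamma=\sum_sc_s^2$.

By (3), the square function of the martingale $m_{kj}$ is at least $\Lambda\sqrt\Gamma$. Lemma 2 gives
$$\Lambda\|\sqrt\Gamma\|_p\le p\,\|m_{kj}\|_p.\tag{4}$$

We next bound $m_{kj}$ in terms of $\Gamma$. Let $a^\pm$ be $a$ with entry $(k,j)$ set to $\pm1$. Let $q_s^\pm$ be the law (2) of the $s$-th sign under $a^\pm$, at the realized history. Define
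$$\ell=\tfrac12\ln\frac{\Pr[\pi\mid a^+]}{\Pr[\pi\mid a^-]}\in[-\infty,\infty],\qquad \ell_s=\tfrac12\ln\frac{q_s^+(\xi_s)}{q_s^-(\xi_s)}.$$
The mean of $a_{kj}$ given the extended transcript and all other entries is $\tanh(\ell+\sum_s\ell_s)$. Its mean given only $\pi$ and all other entries is $\tanh\ell$. Jensen's inequality and Lemma 1 yield
$$\|m_{kj}\|_p\le\Big\|\tanh\Big(\ell+\sum_s\ell_s\Big)\Big\|_p\le\bar\theta_k+\Big\|\min\Big\{1,\Big|\sum_s\ell_s\Big|\Big\}\Big\|_p.\tag{5}$$

The probabilities $q_s^\pm(\xi)$ lie in $[1/4,3/4]$ and differ by $|c_s|$, so $|\ell_s|\le2|c_s|$. Given $a$ and the preceding history, the mean of $\ell_s$ is, up to sign, half of a Kullback–Leibler divergence between $q_s^+$ and $q_s^-$. That divergence is at most the corresponding $\chi^2$ divergence, which is at most $16c_s^2/3$.

Subtract these conditional means from the $\ell_s$. The result is a martingale $M$, in the filtration that includes $a$, with increments at most $4|c_s|$ in absolute value. At the end,
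$$\min\Big\{1,\Big|\sum_s\ell_s\Big|\Big\}\le|M|+\min\{1,3\Gamma\}\le|M|+2\sqrt\Gamma.$$
Lemma 2 gives $\|M\|_p\le4(p-1)\|\sqrt\Gamma\|_p$. Substituting in (5) and then using (4),
$$\|m_{kj}\|_p\le\bar\theta_k+4p\|\sqrt\Gamma\|_p\le\bar\theta_k+\frac{4p^2}\Lambda\|m_{kj}\|_p.$$
Since $4p^2/\Lambda=1/K$ and $\|m_{kj}\|_p\le1$, rearranging proves the claim. ∎

*Proof of Theorem 3.* By Hölder's inequality and Lemma 6,
$$\mathbb Ev_{kj}^2\le\prod_{l\ne k}\|m_{lj}\|_{2K}^2\le2e^2\prod_{l\ne k}\theta_l^2\le2e^2(\theta_2\cdots\theta_r)^2.$$
Lemma 5 gives $\mathbb EW^2\le32e^2K^4d\,(\theta_2\cdots\theta_r)^2$. Since $\mathbb E[\sum_j\chi_j\mid\pi]=\mathbb E[W\mid\pi]$ and $32e^2<16^2$, the first bound follows.

For the second, $\mathbb E[\chi_j\mid\pi]=\prod_k\mathbb E[a_{kj}\mid\pi]$. By Hölder's inequality and Lemma 1, this has $L_2$ norm at most $\sqrt2\,\theta_1\cdots\theta_r$. Sum over $j$. ∎

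### 5.3 Proof of the Product Law

*Proof of the lower bound in Theorem 1.* Use the encoding of Section 4.4.

Suppose first that $S=\{k\}$. Flipping $t=\min\{d,\lfloor1/\epsilon_k\rfloor\}$ entries from $-1$ to $1$ changes $Q$ by $t|\Delta_kf(c)|$. By Lemma 1 with $p=1$, the two transcripts are within total variation distance $t(\theta_k+\delta)\le2/3$. Le Cam's two-point bound gives $\alpha=\Omega_f(t)$.

Now let $r\ge2$, and let $\sigma^2$ be the variance of $g$ on uniform signs. A restricted protocol satisfies the hypothesis of Theorem 3 with at most $d$ columns. Hence $X=\mathbb E[\sum_{j\in J}\chi_j\mid\pi]$ has mean zero and $\|X\|_2\le\omega$. It follows that
$$\Big|\mathbb E\Big[\hat Q\sum_{j\in J}\chi_j\Big]\Big|=\big|\mathbb E[(\hat Q-\mathbb EQ)X]\big|\le(\alpha+\sigma\sqrt d)\,\omega.$$
Lemma 3 gives
$$d|\tau|\le4\alpha+\tfrac32(\alpha+\sigma\sqrt d)\,\omega.\tag{6}$$
By Lemma 4, $\alpha^2\ge d\tau^2/2$, so $\sigma\sqrt d=O_f(\alpha)$. Therefore $\alpha=\Omega_f(\min\{d,d/\omega\})=\Omega_f(\mathsf e(S))$. ∎

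The hidden constants do not cancel the growth in $K$, as the following explicit bounds show.

**Corollary 1.** Assume (A) and $n_k\ge d$ for all $k$. Every private separated protocol for distinct counting has error at least
$$\min\Big\{\frac d{2^{K+3}},\ \frac{\sqrt d+1/\epsilon_1}{800K^2\,\epsilon_2\cdots\epsilon_K}\Big\}.$$
For the parity statistic $\sum_j(-1)^{\#\{k:\,h_{kj}=0\}}$, put $R=\min\{d,(\sqrt d+1/\epsilon_1)/(\theta_2\cdots\theta_K)\}$. Its optimal error lies between $R/(800K^2)$ and $3R$.

*Proof.* Take $r=K$ and $c=0$. For OR, every nonconstant Fourier coefficient has absolute value $2^{-K}$. For parity, $\tau=\sigma=1$. In both cases Lemma 4 gives $\sigma^2d\le8\alpha^2$. Then (6) gives
$$\alpha\ge\frac{d|\tau|}{4+6\omega}\ge|\tau|\min\Big\{\frac d8,\frac d{12\omega}\Big\},\qquad\text{where}\quad\frac d\omega\ge\frac{\sqrt d+1/\epsilon_1}{32K^2\,\theta_2\cdots\theta_K}.$$
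Both lower bounds follow, using $\theta_k\le\epsilon_k/2$ for OR.

For the parity upper bound, let $a_{kj}=1$ if $h_{kj}>0$ and $a_{kj}=-1$ otherwise. Each curator $k\ge2$ publishes randomized responses $\tilde a_{kj}\in\{\pm1\}$ with mean $\theta_ka_{kj}$. Curator 1 publishes $\sum_ja_{1j}\prod_{k\ge2}\tilde a_{kj}$ plus twice a discrete Laplace variable with budget $\epsilon_1$. The result has variance at most $d+8/\epsilon_1^2$, and dividing by $\theta_2\cdots\theta_K$ makes it unbiased. Alternatively, the output $0$ has error at most $d$. ∎

## 6 Protocols for Distinct Counting

The second row of Theorem 2 follows from Theorem 1, since every nonempty set is active for OR and $\mathsf e([K])$ is the largest rate. We now prove the other three rows. The output $0$ always has error at most $d$.

### 6.1 Blanket Protocols and Their Privacy Guarantees

Fix $\epsilon\in(0,1]$ and $\delta>0$. Put $\eta=\tanh(\epsilon/4)\ge\epsilon/5$ and $\mu_1=\frac12\ln(1/\eta)$. Choose an integer $h=O(\log(1/(\epsilon\delta)))$ with $\Pr[\mathrm{Poi}(\mu_1)\ge h]\le\delta/8$. Put $\mu_2=Ch^2\ln(16/\delta)/\epsilon^2$ for a large absolute constant $C$.

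1. Each user who holds an item sends it with probability $1/2$.
2. Independently for each item, the blanket contains $B_1+2B_2$ copies, where $B_1\sim\mathrm{Poi}(\mu_1)$ and $B_2\sim\mathrm{Poi}(\mu_2)$ are independent. The users split these Poisson variables evenly.
3. The server counts the copies $N_j$ of item $j$ and sets $Z_j=(-1)^{N_j}/\eta$.

**Proposition 1.** This is a blanket protocol with $(\epsilon,\delta)$-DP for every user. The $Z_j$ are independent, $|Z_j|\le5/\epsilon$, and $\mathbb EZ_j=\mathbf 1[\text{nobody holds }j]$.

*Proof.* If someone holds $j$, the parity of $N_j$ is uniform. Otherwise $\mathbb E(-1)^{N_j}=e^{-2\mu_1}=\eta$. Different items use independent randomness.

For privacy it suffices to compare $B_1+2B_2$ with $B_1+2B_2+1$. For $0\le t\le h$,
$$\frac{\Pr[B_2+t=y]}{\Pr[B_2=y]}=\prod_{i=0}^{t-1}\frac{y-i}{\mu_2}.$$
This ratio lies in $[e^{-\epsilon/4},e^{\epsilon/4}]$ when $|y-\mu_2|\le\mu_2\epsilon/(16h)$. By the Chernoff bound, each of $B_2$ and $B_2+t$ leaves this window with probability at most $\delta/8$.

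Let $P=B_1\bmod2$. Conditioning on $B_1$ shows that $B_1+2B_2$ and $P+2B_2$ are $(\epsilon/4,\delta/4)$-indistinguishable. The same holds for $B_1+2B_2+1$ and $(1-P)+2B_2$. The bits $P$ and $1-P$ are $(\epsilon/2,0)$-indistinguishable. Chaining the three comparisons gives $(\epsilon,\delta)$. ∎

With a shared blanket, all users run this protocol at $\epsilon_1$, and the server outputs $d-\sum_jZ_j$. The error is at most $5\sqrt d/\epsilon_1$. No message depends on its sender's level.

With separate blankets, segment $k$ runs it at $\epsilon_k$ to obtain $Z_{kj}$, and the server outputs $d-\sum_j\prod_kZ_{kj}$. The error is at most $5^K\sqrt d/(\epsilon_1\cdots\epsilon_K)$.

### 6.2 A One-release Protocol

We add noise to a random-sign join sketch in the style of [20]. Divide the items into at most $1+d\epsilon_K^2$ blocks of size at most $\lceil\epsilon_K^{-2}\rceil$. Independently for each $j$, draw public signs $s_{1j},\dots,s_{Kj}$ uniformly subject to $\prod_ks_{kj}=1$. For each block $I$, curator $k$ releases
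$$Y_{kI}=\sum_{j\in I}s_{kj}\mathbf 1[h_{kj}=0]+G_{kI},$$
where $G_{kI}$ is discrete Laplace noise with budget $\epsilon_k$. One user changes one sum by at most 1, so the release is private.

The product $\prod_ks_{kj_k}$ has mean 1 if all $j_k$ are equal and mean 0 otherwise. Hence $d-\sum_I\prod_kY_{kI}$ is unbiased for the distinct count.

Khintchine's inequality gives $\|Y_{kI}\|_{2K}=O_K(1/\epsilon_k)$. By Hölder's inequality and independence of the blocks, the variance is $O_K\big((1+d\epsilon_K^2)/\prod_k\epsilon_k^2\big)$. This gives the third row when $d\epsilon_K^2\ge1$. Otherwise that row's entry exceeds $d$.

### 6.3 Matching Lower Bounds

In each remaining design, one row of the input is independent of the variables that protect the other rows. We exploit this with a sign matrix whose rows are numbered $0,1,\dots,r$. As before, entry $(k,j)$ says whether a dedicated user holds $j$, and all other users hold $\bot$. For $k\ge1$, row $k$ belongs to segment $k$. The other choices are as follows.

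| Design | $r$ | Segment of row 0 | $V_{kj}$ for $k\ge1$ |
|---|---|---|---|
| One release | $K-1$ | $K$ | the release of curator $k$ |
| Separate blankets | $K$ | $1$ | segment $k$'s blanket $\uplus$ the messages of user $(k,j)$ |
| Shared blanket | $1$ | $1$ | the blanket $\uplus$ the messages of user $(1,j)$ |

The function $g$ is now the OR of $r+1$ bits, so $|\tau|=2^{-r-1}$, and $\chi_j=\prod_{k=0}^ra_{kj}$.

**Proposition 2.** Under the hypotheses of Theorem 2, every private protocol of each design satisfies
$$\alpha\ge\frac{2^{-r-1}d}{16+6\sqrt d\,\epsilon_1\cdots\epsilon_r}.$$

*Proof.* Fix a restriction, and let $\zeta$ be the public coin. The following facts hold in all three designs, for each $j\in J$.

1. Row 0 is independent of the collection consisting of $\zeta$, the other rows, and all the variables $V$.
2. Given $\zeta$, the pairs $(a_{kj},V_{kj})$ for $k=1,\dots,r$ are independent. Also, $(\zeta,V_{kj})$ is $(\epsilon_k,\delta)$-private in $a_{kj}$.
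3. Given $\zeta,V_{1j},\dots,V_{rj}$, the pair $(\hat Q,a_{0j})$ is independent of $(a_{1j},\dots,a_{rj})$. Indeed, the server's view is assembled from these variables and from messages generated independently of the pairs in fact 2, given $\zeta$.

Let $\phi_{kj}=\mathbb E[a_{kj}\mid\zeta,V_{kj}]$ and
$$U=\sum_{j\in J}a_{0j}\prod_{k=1}^r\phi_{kj}.$$
Facts 2 and 3 give $\mathbb E[\hat Q\sum_{j\in J}\chi_j]=\mathbb E[\hat QU]$. Fact 1, Hölder's inequality and Lemma 1 give
$$\mathbb EU^2=\sum_{j\in J}\mathbb E\prod_k\phi_{kj}^2\le2d\prod_k\theta_k^2\le\frac d2(\epsilon_1\cdots\epsilon_r)^2.$$

Next expand $Q$ in Fourier characters and pair each one with the $j$-th summand of $U$. Characters without $a_{0j}$ contribute zero by fact 1. We also have $\mathbb E[\phi_{kj}\mid\zeta]=0$ and $\mathbb E[a_{kj}\phi_{kj}\mid\zeta]=\mathbb E[\phi_{kj}^2\mid\zeta]$. So only $\chi_j$ contributes, and $\mathbb E[QU]=\tau\,\mathbb EU^2$. By Cauchy–Schwarz,
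$$|\mathbb E[\hat QU]|\le|\tau|\,\mathbb EU^2+\alpha\|U\|_2\le\tfrac12d|\tau|+\alpha\sqrt d\,\epsilon_1\cdots\epsilon_r.$$
Lemma 3 holds for any estimator. Apply it with this value of $H$ and rearrange. ∎

This completes the proof of Theorem 2.

## 7 Conclusion

Under (A), separate aggregation pays a product of inverse budgets for every group of segments that an item-wise statistic couples. Trusted curators and unlimited interaction remove only one factor from the leading $\sqrt d$ term. For distinct counting, a shared blanket replaces the product by the single factor $1/\epsilon_1$.

**Discussion on Practicality.** The shared protocol uses one round and at most one input-dependent message per user. With $n$ users, each sends $O(d\log^3(1/(\epsilon_1\delta))/(n\epsilon_1^2))$ blanket messages in expectation. The lower bounds apply to set-valued data as well, since users may hold singletons, but we claim tightness only for one item per user.

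The lower bounds do not cover computational DP, or secure computation over private channels among curators who are trusted not to collude. They concern worst-case datasets, where items may be correlated with privacy levels. We leave open the cost of separation when all segments sample from one common distribution.
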